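# A Short Proof of the FROSH Sketching Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

FasteR Online Sketching Hashing (FROSH), due to Chen, King and Lyu, learns hash functions from a sketch computed by Faster Frequent Directions (FFD). The published error bound for FFD rests on the matrix Bernstein inequality and on a subspace embedding theorem for the randomized Hadamard transform. In this paper, we give a short proof that needs neither. Because the columns of the transform have unit length, the compression error is a quadratic form in random signs with no diagonal. Its moments are dominated, term by term, by those of a scalar variable, which one Gaussian integral controls. The proof is self-contained and recovers the full theorem, including its logarithmic factors, success probability and costs. One further step shows that $\widetilde O(\ell)$ data blocks suffice for FFD to reach the accuracy of Frequent Directions with $\ell$ rows. Finally, we show that the balance assumption made in the published analysis cannot be dropped from the published bound.

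## 1 INTRODUCTION

Sketching-based hashing replaces a data stream $\mathbf A\in\mathbb R^{n\times d}$ by a small matrix $\mathbf B\in\mathbb R^{\ell\times d}$ and reads the hash functions from the leading singular vectors of $\mathbf B$ [11]. The quality of the sketch is measured by $\|\mathbf A^T\mathbf A-\mathbf B^T\mathbf B\|_2$. Frequent Directions (FD) [12] keeps this error within $\frac2\ell\|\mathbf A\|_F^2$. To save time, Chen, King and Lyu [4] compress each block of rows by a Subsampled Randomized Hadamard Transform (SRHT) before FD receives it. Their main theorem bounds the error of the resulting algorithm, FFD.

Although the algorithm is simple, its analysis draws on substantial tools. First, a subspace embedding theorem bounds the error of each block. Second, an unbiasedness lemma, a matrix variance calculation and the matrix Bernstein inequality combine the blocks. Third, a separate SRHT estimate bounds the norm of the compressed data. The journal version [5] also builds on the matrix Bernstein inequality, and we know of no simpler published proof.

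We replace all three steps by one elementary lemma. This paper makes three contributions:

- First, we prove the FFD theorem and its consequence for FROSH without quoting any concentration or embedding theorem. The proof works for every choice of the sampled Hadamard rows.
- Second, by also using the randomness of those rows, we improve the relative error for $p$ balanced blocks to $\widetilde O(1/\ell+1/\sqrt{\ell p})$.
- Third, we give an example that matches the term $1/\sqrt{\ell p}$ in root mean square and shows why the published bound needs balanced blocks.

Section 2 recalls the algorithm, the theorem and the techniques we borrow. Section 3 states and proves the results. Section 4 presents the example, and Section 5 concludes.

**Notation.** We write $[p]=\{1,\dots,p\}$, and $\mathbf a^i$ for the $i$-th row of $\mathbf A$. Semicolons stack matrices vertically. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|$ is the norm of a Euclidean space. Logarithms are natural, and $\widetilde O(\cdot)$ suppresses logarithmic factors. As in [4], the block size $m$ is a power of two, $\ell=2q\le k=\min(m,d)$, and $\mathbf A=[\mathbf A_1;\dots;\mathbf A_p]$ consists of $p=n/m$ blocks of $m$ rows. An incomplete last block is padded with zeros. The set $I_t$ holds the row indices of block $t$. We write $i\sim j$ when $i$ and $j$ are *distinct* indices in the same block, and sums over $i\sim j$ run over ordered pairs.

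## 2 RELATED WORK

This section describes FFD and its published guarantee, and then identifies the sources of our techniques.

### 2.1 FASTER FREQUENT DIRECTIONS

Let $\mathbf H_m$ be the Walsh–Hadamard matrix. With indices counted from zero, its $(u,v)$ entry is $(-1)^{\langle u,v\rangle}$, where $u$ and $v$ are read as binary vectors. The SRHT for block $t$ is $\mathbf\Psi_t\mathbf D_t$. Here $\mathbf\Psi_t\in\mathbb R^{q\times m}$ consists of $q$ rows of $\mathbf H_m/\sqrt q$, sampled uniformly without replacement, and $\mathbf D_t=\operatorname{diag}(\varepsilon_i)_{i\in I_t}$ holds uniform random signs. The samples and all the signs are independent.

> **Algorithm 1** Faster Frequent Directions (FFD) [4]
>
> 1. Start from $\mathbf B_0=\mathbf 0^{\ell\times d}$, and perform steps 2 to 4 for $t=1,\dots,p$.
> 2. Write $\mathbf C_t=\mathbf\Psi_t\mathbf D_t\mathbf A_t$ into the last $q$ rows of $\mathbf B_{t-1}$, which are zero.
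> 3. Compute the SVD $\mathbf U\mathbf\Sigma\mathbf V^T$ of the result, with singular values $\sigma_1\ge\dots\ge\sigma_\ell$.
> 4. Put $\mathbf B_t=\sqrt{\max(\mathbf\Sigma^2-\sigma_q^2\mathbf I,0)}\,\mathbf V^T$.
> 5. Return $\mathbf B=\mathbf B_p$.

The published analysis assumes that the blocks are balanced:

$$\lambda_1\le\|\mathbf A_t\|_F^2\le\lambda_2\ \text{ for all } t\in[p],\qquad \kappa=\lambda_2/\lambda_1=O(1).\tag{1}$$

This assumption appears after Eq. (34) of [4] and in Definition 1 of [5]. Under it, Theorem 1 of [4] states that, for $\beta,\delta\in(0,1)$ and with probability at least $1-p\beta-(2p+1)\delta-2n/e^k$,

$$\frac{\|\mathbf A^T\mathbf A-\mathbf B^T\mathbf B\|_2}{\|\mathbf A\|_F^2}\le O\left(\frac1\ell\log\frac{md}{\beta}+\sqrt{\frac{1+\sqrt{k/\ell}}{p}\log\frac d\delta}+\sqrt{\frac{k}{\ell p^2}}\,\log\frac d\delta\right).\tag{2}$$

We have displayed the logarithms as in Lemma 1 of [5]. In [4], the right side is abbreviated to $\widetilde O(1/\ell+\Gamma(\ell,p,k))$. The theorem also asserts $\widetilde O(n\ell^2d/m+nd)$ time and $O(d\ell)$ space.

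Other accelerations of FD use CountSketch [16] or block Krylov iteration [17]. The analysis in [16] uses second moments, at a cost polynomial in $1/\delta$, while [17] again uses the matrix Bernstein inequality. Block diagonal Gaussian sketches are studied in [15].

### 2.2 ONLINE SKETCHING HASHING

Hashing requires a sketch of $\mathbf A-\boldsymbol\mu$, the matrix obtained by subtracting the mean row $\boldsymbol\mu$ from every row. FROSH uses the online centering of Leng et al. [11]. The data arrive in $s$ nonempty chunks. Suppose that a chunk has $h$ rows with mean $\boldsymbol\nu$, and that the $\tau$ earlier rows have mean $\boldsymbol\varphi$. FROSH subtracts $\boldsymbol\nu$ from the rows of the chunk and, if $\tau>0$, appends the row

$$\boldsymbol\varsigma=\sqrt{\tfrac{\tau h}{\tau+h}}\,(\boldsymbol\nu-\boldsymbol\varphi).$$

The resulting stream $\mathbf G$ has $n+s-1$ rows and is passed to FFD. The top right singular vectors of the sketch give the hashing projections. Theorem 2 of [4] is obtained by applying the FFD theorem to $\mathbf G$, so its balance assumption concerns $\mathbf G$.

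### 2.3 QUADRATIC FORMS IN RANDOM SIGNS

Our starting point is that unit columns leave only the off-diagonal part of a quadratic form in the signs. Kane and Nelson [10] use this observation for sparse Johnson–Lindenstrauss transforms. Tail bounds for such forms are known as Hanson–Wright inequalities [6]. See [18] for an elementary scalar proof and [2] for vector-valued versions.

Lemma 1 below is an inequality of this type, in a special case that allows a direct proof. Its devices are classical. Comparing moments term by term with a worst case is in the spirit of Achlioptas [1]. The hyperbolic cosine of a norm is used by Pinelis [14]. Linearizing a square with an auxiliary Gaussian is standard; see Hsu, Kakade and Zhang [8] and Indyk and Naor [9]. Our contribution is to show that these devices suffice for Eq. (2).

## 3 A SIMPLER ANALYSIS OF FROSH

We state the results first, then account for time and space, and finally prove the error bounds.

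### 3.1 MOTIVATION, METHOD AND RESULTS

Eq. (2) allows a relative error of $1/\sqrt p$. Cancellation among $p$ independent blocks already gives this rate, even when each block has constant relative error. We therefore do not need the SRHT to approximate any single block well.

Let $\boldsymbol\psi_i$, for $i\in I_t$, be the column of $\mathbf\Psi_t$ that multiplies $\mathbf a^i$. Its $q$ entries are $\pm1/\sqrt q$, so it is a unit vector. For $\mathbf A\ne\mathbf 0$, define

$$\gamma=\max_{i\sim j}|\boldsymbol\psi_i^T\boldsymbol\psi_j|\in(0,1],\qquad \rho=\max_{t\in[p]}\frac{\|\mathbf A_t\|_F^2}{\|\mathbf A\|_F^2}.$$

A reader interested only in the published theorem may replace $\gamma$ by $1$ throughout.

**Theorem 1 (FFD).** *Let $\mathbf A\neq\mathbf 0$, $\delta\in(0,1)$ and $L=\log(2/\delta)$. For every choice of the sampled rows, with probability at least $1-2\delta$ over the signs,*

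$$\|\mathbf A^T\mathbf A-\mathbf B^T\mathbf B\|_2\le\Big(\frac2\ell+6\gamma\sqrt{\rho L}+8\gamma\rho L\Big)\|\mathbf A\|_F^2.\tag{3}$$

*In particular, under assumption (1), Eq. (2) holds with probability at least $1-2\delta$. FFD uses $\widetilde O(n\ell^2d/m+nd)$ time and $O(d\ell)$ space.*

Since $2\delta\le(2p+1)\delta$, this contains Theorem 1 of [4]. The next result likewise contains Theorem 2 of [4].

**Theorem 2 (FROSH).** *Let $\mathbf B$ be the sketch computed by FROSH, and let $\rho$ and $\gamma$ refer to the stream $\mathbf G\ne\mathbf 0$. With probability at least $1-2\delta$,*

$$\|(\mathbf A-\boldsymbol\mu)^T(\mathbf A-\boldsymbol\mu)-\mathbf B^T\mathbf B\|_2\le\Big(\frac2\ell+6\gamma\sqrt{\rho L}+8\gamma\rho L\Big)\|\mathbf A-\boldsymbol\mu\|_F^2.\tag{4}$$

*For $m=\Theta(d)$, computing the sketch and the hashing projections takes $\widetilde O(n\ell^2+nd+d\ell^2)$ time and $O(d\ell)$ space.*

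Random sampling makes $\gamma$ small, which yields a stronger bound.

**Corollary 1.** *With probability at least $1-3\delta$ over the samples and the signs, Eq. (3) holds with $\gamma$ replaced by $2\sqrt{\log(2n/\delta)/\ell}$. Hence the relative error is $\widetilde O(1/\ell+\sqrt{\rho/\ell})$ for every input, and $\widetilde O(1/\ell+1/\sqrt{\ell p})$ under assumption (1).*

**Remark 1.** For balanced blocks and $m=\Theta(d)$, the relative error is thus $\widetilde O(1/\ell)$ once $n=\Omega(\ell d)$. The condition in Remark 3 of [4] is $n=\Omega(\ell^{3/2}d^{3/2})$.

### 3.2 IMPLEMENTATION AND COST OF FFD

The implementation is that of [4], and we verify its cost for completeness. Let $b$ be the power of two with $q\le b<2q$. Split $\mathbf D_t\mathbf A_t$ into consecutive groups $\mathbf F_0,\mathbf F_1,\dots$ of $b$ rows. Since $\mathbf H_m=\mathbf H_{m/b}\otimes\mathbf H_b$, row $ub+v$ of $\mathbf H_m\mathbf D_t\mathbf A_t$, for $0\le v<b$, equals

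$$\sum_j(-1)^{\langle u,j\rangle}\,(\text{row } v\text{ of }\mathbf H_b\mathbf F_j).$$

Keep one running sum for each of the $q$ sampled rows. When a group arrives, draw its signs, apply the fast Hadamard transform, update the sums and discard the group. This needs $O(d\ell)$ space, and $O(bd\log\ell+q\log m)$ time for each of the $n/b$ groups. The $p$ SVDs take $O(d\ell^2)$ time each and fit in the same space. The total time is $\widetilde O(nd+n\ell^2d/m)$.

### 3.3 ERROR ANALYSIS

The following lemma is the only probabilistic estimate needed for Theorems 1 and 2.

**Lemma 1.** *Let $\alpha_1,\dots,\alpha_n\ge0$ satisfy $\sum_i\alpha_i^2=1$ and $w_t:=\sum_{i\in I_t}\alpha_i^2\le\rho$ for all $t$. Let $\mathbf x_{ij}$ be fixed vectors in a Euclidean space with $\|\mathbf x_{ij}\|\le\alpha_i\alpha_j$, and put $\mathbf X=\sum_{i\sim j}\varepsilon_i\varepsilon_j\mathbf x_{ij}$. Then, for every $L>0$,*

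$$\mathbb P\big(\|\mathbf X\|>3\sqrt{\rho L}+4\rho L\big)\le2e^{-L}.$$

*Proof of Lemma 1.* Put $R_t=\sum_{i\in I_t}\varepsilon_i\alpha_i$. We compare $\mathbf X$ with the scalar

$$Y=\sum_{i\sim j}\varepsilon_i\varepsilon_j\alpha_i\alpha_j=\sum_{t=1}^p(R_t^2-w_t).$$

For an integer $N\ge0$, expand $\langle\mathbf X,\mathbf X\rangle^N$ and $(Y\cdot Y)^N$ without collecting terms. Corresponding terms carry the same product of signs, whose expectation is $0$ or $1$. Since $|\langle\mathbf x_{ij},\mathbf x_{i'j'}\rangle|\le\alpha_i\alpha_j\alpha_{i'}\alpha_{j'}$, we get $\mathbb E\|\mathbf X\|^{2N}\le\mathbb EY^{2N}$. The odd moments of $Y$ are also sums of nonnegative terms. Summing the power series gives, for $\lambda>0$,

$$\mathbb E\cosh(\lambda\|\mathbf X\|)\le\mathbb Ee^{\lambda Y}=\prod_{t=1}^pe^{-\lambda w_t}\,\mathbb Ee^{\lambda R_t^2}.\tag{5}$$

Let $g$ be an independent standard Gaussian, and suppose that $\lambda\le1/(4\rho)$. Then

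$$\mathbb Ee^{\lambda R_t^2}=\mathbb Ee^{\sqrt{2\lambda}\,gR_t}\le\mathbb Ee^{\lambda w_tg^2}=(1-2\lambda w_t)^{-1/2}\le e^{\lambda w_t+2\lambda^2w_t^2}.\tag{6}$$

The first inequality averages over the signs using $\cosh x\le e^{x^2/2}$. The second uses $-\log(1-x)\le x+x^2$ on $[0,\frac12]$.

As $\sum_tw_t^2\le\rho$, Eqs. (5) and (6) give $\mathbb E\cosh(\lambda\|\mathbf X\|)\le e^{2\lambda^2\rho}$. By Markov's inequality, $\|\mathbf X\|$ exceeds $2\lambda\rho+L/\lambda$ with probability at most $2e^{-L}$. For $1/\lambda=\sqrt{\rho/L}+4\rho$, this threshold is at most $3\sqrt{\rho L}+4\rho L$. □

*Proof of Theorem 1.* Scale so that $\|\mathbf A\|_F=1$, and let $\mathbf C=[\mathbf C_1;\dots;\mathbf C_p]$.

We begin with the standard FD argument of Liberty [12, 13]. Round $t$ discards

$$\mathbf\Delta_t=\mathbf B_{t-1}^T\mathbf B_{t-1}+\mathbf C_t^T\mathbf C_t-\mathbf B_t^T\mathbf B_t=\mathbf V\min(\mathbf\Sigma^2,\sigma_q^2\mathbf I)\mathbf V^T.$$

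This matrix is positive semidefinite and its $q$ largest eigenvalues are equal, so $\|\mathbf\Delta_t\|_2\le\operatorname{Tr}(\mathbf\Delta_t)/q$. Since $\sum_t\mathbf\Delta_t=\mathbf C^T\mathbf C-\mathbf B^T\mathbf B$, it follows that

$$\|\mathbf C^T\mathbf C-\mathbf B^T\mathbf B\|_2\le\operatorname{Tr}(\mathbf C^T\mathbf C)/q.\tag{7}$$

Next, $\mathbf C_t=\sum_{i\in I_t}\varepsilon_i\boldsymbol\psi_i\mathbf a^i$ and $\boldsymbol\psi_i^T\boldsymbol\psi_i=1$. The terms with $i=j$ in $\mathbf C^T\mathbf C$ therefore add up to $\mathbf A^T\mathbf A$, leaving

$$\mathbf Z:=\mathbf C^T\mathbf C-\mathbf A^T\mathbf A=\sum_{i\sim j}\varepsilon_i\varepsilon_j\,(\boldsymbol\psi_i^T\boldsymbol\psi_j)\,(\mathbf a^i)^T\mathbf a^j.\tag{8}$$

Put $\alpha_i=\|\mathbf a^i\|$. The Frobenius norm and the absolute value of the trace of $(\mathbf a^i)^T\mathbf a^j$ are both at most $\alpha_i\alpha_j$. Thus Lemma 1 applies to $\mathbf Z/\gamma$, in the Frobenius norm, and to the scalar $\operatorname{Tr}(\mathbf Z)/\gamma$. With probability at least $1-2\delta$, both $\|\mathbf Z\|_F$ and $|\operatorname{Tr}(\mathbf Z)|$ are at most $\gamma(3\sqrt{\rho L}+4\rho L)$. In that event, Eq. (7) gives

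$$\|\mathbf A^T\mathbf A-\mathbf B^T\mathbf B\|_2\le\|\mathbf Z\|_F+\frac{1+\operatorname{Tr}(\mathbf Z)}{q}\le\frac2\ell+6\gamma\sqrt{\rho L}+8\gamma\rho L,$$

which is Eq. (3).

Under assumption (1) we have $\rho\le\kappa/p$, so the right side is at most $2/\ell+6\sqrt{\kappa L/p}+8\kappa L/p$. Because $k\ge\ell$ and $m,d\ge2$, these three terms are bounded, up to constants, by the respective terms of Eq. (2). The costs were established in Section 3.2. □

*Proof of Theorem 2.* We verify the centering identity of [11]. For any $h$ rows with mean $\boldsymbol\nu$ and any row vector $\mathbf z$,

$$\sum_i(\mathbf a^i-\mathbf z)^T(\mathbf a^i-\mathbf z)=\sum_i(\mathbf a^i-\boldsymbol\nu)^T(\mathbf a^i-\boldsymbol\nu)+h(\boldsymbol\nu-\mathbf z)^T(\boldsymbol\nu-\mathbf z).$$

Apply this to a new chunk and to the $\tau$ earlier rows, with $\mathbf z=(\tau\boldsymbol\varphi+h\boldsymbol\nu)/(\tau+h)$ their joint mean. The two extra terms add up to $\boldsymbol\varsigma^T\boldsymbol\varsigma$. By induction, $\mathbf G^T\mathbf G=(\mathbf A-\boldsymbol\mu)^T(\mathbf A-\boldsymbol\mu)$, and taking traces gives $\|\mathbf G\|_F=\|\mathbf A-\boldsymbol\mu\|_F$.

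Now apply Theorem 1 to $\mathbf G$, which has fewer than $2n$ rows before padding. Centering adds $O(nd)$ time, and the final SVD adds $O(d\ell^2)$. □

This completes the proof of the published results. For the improvement, we quote one inequality of Hoeffding [7, Theorems 2 and 4]: if $\theta$ is the mean of $q$ values drawn uniformly without replacement from a finite population in $[-1,1]$ with mean zero, then $\mathbb P(|\theta|>z)\le2e^{-qz^2/2}$ for all $z>0$.

*Proof of Corollary 1.* The entrywise product of two distinct columns of $\mathbf H_m$ is one of its $m-1$ nonconstant columns, and each of these has mean zero. For $i\sim j$, the number $\boldsymbol\psi_i^T\boldsymbol\psi_j$ is the mean of the $q$ sampled entries of such a column. There are $p(m-1)<n$ such means, so $\mathbb P(\gamma>z)\le2ne^{-\ell z^2/4}$. Take $z=2\sqrt{\log(2n/\delta)/\ell}$, and apply Theorem 1 conditionally on the samples. □

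## 4 AN EXAMPLE

In this section, one family of inputs shows the limits of the bounds. Let $q\ge2$ and $c\in[p]$. In each of $c$ blocks, set the first two rows equal to the coordinate vector $\mathbf e_1^T$, and set all other rows of $\mathbf A$ to zero. Then $\rho=1/c$.

### 4.1 SHARPNESS OF THE IMPROVED BOUND

Every matrix decomposed by FFD has rank at most one, so $\sigma_q=0$ and $\mathbf B^T\mathbf B=\mathbf C^T\mathbf C$. By Eq. (8), the relative error is

$$\mathrm{err}=\Big|\frac1c\sum_{t=1}^c\xi_t\theta_t\Big|\le1,$$

where the $\xi_t$ are uniform signs, independent of each other and of the samples, and $\theta_t$ is the inner product of the first two columns of $\mathbf\Psi_t$. Each $\theta_t$ is the mean of $q$ draws without replacement from $m/2$ copies each of $+1$ and $-1$. Since $q\le m/2$,

$$\mathbb E[\mathrm{err}^2]=\frac1c\cdot\frac{m-q}{q(m-1)}\ge\frac\rho\ell.\tag{9}$$

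Thus the term $\sqrt{\rho/\ell}$ in Corollary 1 is attained in root mean square. The choice $c=p$ gives $1/\sqrt{\ell p}$ with perfectly balanced blocks.

### 4.2 NECESSITY OF THE BALANCE ASSUMPTION

Assumption (1) is used in the proof of Theorem 1 in [4], but is not repeated in its statement. It cannot be omitted. Take $c=1$, let $\ell$ run through powers of two, and set $m=d=2\ell$, $p=\ell^2$ and $\beta=\delta=\ell^{-4}$. Without the assumption, the theorem would give $\mathrm{err}=\widetilde O(1/\ell)$ outside an event of probability $O(\ell^{-2})$. Since $\mathrm{err}\le1$, this would imply $\mathbb E[\mathrm{err}^2]=\widetilde O(\ell^{-2})$, contradicting Eq. (9).

The zero rows are inessential. Replacing them by $\eta\mathbf e_1^T$ preserves rank one, and the error converges to $\mathrm{err}$ uniformly over the random choices as $\eta\to0$.

## 5 CONCLUSION

We have proved the FFD and FROSH guarantees from a moment comparison, a Gaussian integral and the usual trace argument for FD. The only property of $\mathbf\Psi_t$ used to prove Eq. (3) is that its columns have unit length. The same bound therefore holds for other transforms with unit columns and independent column signs, such as CountSketch and dense sign matrices. For the SRHT, random row sampling reduces the compression terms by a further factor of about $\sqrt\ell$, and the example shows that the resulting rate is attained.
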